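\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CES}{\mathrm{CES}}

\title{Universal Subsidies and the Limits of Targeting\\ in Market Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner distributes discount coupons for a category of goods sold in interconnected markets. Giving the coupon to everyone requires neither data nor optimization. We determine the exact share of the optimal welfare gain that this rule guarantees, and we prove that no tractable rule guarantees more. Under gross substitutes the share is $\kappa/(1+\kappa)$, where $\kappa$ is the supply elasticity. With complementarities it falls according to an explicit formula and reaches zero at a critical level. Beating universal distribution by any fixed margin is NP-hard, even when some allocation nearly attains the largest gain possible in any economy. When preferences are unknown, it requires exponentially many market-wide experiments, even if they are noiseless. Under gross substitutes we also find the largest possible gain from targeting at every level of income inequality. This gain is zero up to an explicit threshold. At every level above the threshold, it is NP-hard to decide whether targeting helps at all.
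\end{abstract}

\section{Introduction}\label{s1}

Whether to give a benefit to everyone or only to selected households is a recurring question in the design of social programs \citep{HO}. Prices are one reason the choice is difficult. Transfers move local prices \citep{CDJ}, and the resulting increases can harm households that receive nothing \citep{Filmer}. A planner may therefore wish to withhold a food or housing coupon from some groups in order to keep prices low for others. How much can be gained in this way, and can the planner find out whom to exclude?

\citet{Park} studies this problem with one subsidized good. With Cobb-Douglas preferences and constant-elasticity supply, he shows that welfare is supermodular in the assignments, so that the best allocation can be computed in polynomial time. He extends supermodularity under further conditions, compares universal and targeted distribution for two groups, and bounds the risk of a plug-in rule. Many programs, however, cover a category of goods, such as food at many shops or housing in many neighborhoods. Households substitute within the category, and price pressure travels from one market to the next.

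This paper keeps the benchmark of \citet{Park} but lets the subsidized good come in any number of varieties, over which groups have heterogeneous homothetic preferences. Let $\kappa$ be the supply elasticity, and let $\chi$ bound the total negative cross-price elasticity of each demand, so that $\chi=0$ means gross substitutes. We make two contributions.

First, we show that universal distribution has the best guarantee of any tractable rule. It always attains the share
\begin{equation}\label{rho}
\rho(\kappa,\chi)=
\begin{cases}
\dfrac{\kappa(1+\kappa-2\chi)}{(1+\kappa)(1+\kappa-2\chi)+\chi}&\text{if }2\chi<1+\kappa,\\[2mm]
0&\text{otherwise}
\end{cases}
\end{equation}
of the optimal welfare gain (Theorem \ref{th1}). Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees a larger share, even if it knows all primitives and may set a different coupon rate for each group (Theorem \ref{th2}). The same limit binds a planner who has unlimited computing power but must learn preferences from subexponentially many pilot programs (Theorem \ref{th3}). That result needs no complexity assumption. It implies that universal distribution asymptotically minimizes maximum regret.

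Second, under gross substitutes, we compute the largest gain that targeting can deliver at a given level of income inequality (Theorem \ref{th4}). The extreme case has only two groups and at most two varieties. For coupons of moderate size, it is the two-group economy of \citet{Park}. The formula yields a sharp inequality threshold below which universal distribution is optimal in every economy. As soon as the threshold is exceeded, deciding whether it is optimal becomes NP-hard (Theorem \ref{th5}).

These results belong to the literature on treatment choice \citep{Manski,KT}. In market equilibrium, \citet{Munro} use small price perturbations to estimate local policy effects and derive targeting rules that leave prices unchanged. The pilots in Theorem \ref{th3} reveal all local price responses exactly. Under network interference, \citet{Viviano}, \citet{Ananth} and \citet{WBBR} bound the regret of learned allocations, and \citet{DL} show that the zero estimator is minimax when interference is strong enough. On the computational side, NP-hardness is known for designing subsidies in games \citep{BPS} and for selecting the best of several market equilibria \citep{BGHM}. In our model the equilibrium is unique and solves a convex program. To our knowledge, no exact approximation threshold was previously known for targeting in market equilibrium.

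Several ideas in the proofs come from other fields. Optimality of a trivial rule among efficient algorithms is the approximation resistance of \citet{Hastad}, and our reduction starts from a theorem of \citet{GL}. Using prices to simulate gates is standard in the complexity of equilibrium computation \citep{CPY}. Hiding a random set from adaptive queries follows \citet{FMV} and \citet{SF}. Lemma \ref{le1} combines the convex program of \citet{Eisenberg} with the classical comparative statics argument that examines the largest price change \citep{AH}.

Section \ref{s2} sets out the model and the results. Section \ref{s3} evaluates the bounds numerically, and Section \ref{s4} concludes. All proofs are in the Appendix.

\section{Model}\label{s2}

There are $G$ groups, $m$ subsidized varieties with prices $p\in\R^m_{++}$, and one unsubsidized good $\beta$. A treated group receives a discount $\tau\in(0,1)$ on every variety. Put $t=-\log(1-\tau)$, so that group $g$ pays $e^{-tW_g}p$. The planner chooses $\W\in\{0,1\}^G$. Where stated, we also allow graded coupons $\W\in[0,1]^G$.

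We work with log prices $y=\log p$. An \emph{index} is a $C^2$ function $f$ of $y$ such that $P(p)=e^{f(\log p)}$ is concave, nondecreasing and homogeneous of degree one. Every such $P$ is the unit expenditure function of the utility $u(Q)=\inf_p p\cdot Q/P(p)$.

\begin{assumption}\label{as1}
Group $g$ has income $M_g>0$ and utility $\gamma_g\log u_g(Q)+(1-\gamma_g)\log Q_\beta$, where $0<\gamma_g<1$ and $u_g$ has index $f_g$. The supply of variety $j$ is $\delta_jp_j^{\kappa}$, with $\delta_j,\kappa>0$, and good $\beta$ has constant-elasticity supply. For each $j$, some group's budget share $s_{gj}=\partial_jf_g$ is positive at all prices.
\end{assumption}

For $m=1$ this is Assumption 1 of \citet{Park}. Group $g$ devotes the outlay $b_g=\gamma_gM_g$ to the subsidized category, so the price of $\beta$ does not depend on $\W$. Markets clear when
\[
R_j(y,\W)\equiv\log\sum_g b_ge^{tW_g}s_{gj}(y)-\log\delta_j-(1+\kappa)y_j=0\qquad\text{for all }j.
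\]
Denote the solution by $y(\W)$. The planner weights utilities by $\lambda_g>0$. We put $\omega_g=\lambda_g\gamma_g$ and normalize $\sum_g\omega_g=1$. The welfare gain over no treatment is then
\[
V(\W)=\sum_g\omega_g\big[tW_g-f_g(y(\W))+f_g(y(\zero))\big],
\qquad V^*=\max_{\W\in\{0,1\}^G}V(\W).
\]
As in \citet{Park}, this criterion counts consumers' utilities and leaves out profits and the financing of the program.

\begin{assumption}\label{as2}
For all $g$, $j$ and $y$, $\ \sum_{i\ne j}\max\{-\partial_is_{gj}(y),0\}\le\chi\, s_{gj}(y)$.
\end{assumption}

For $i\neq j$, the ratio $\partial_is_{gj}/s_{gj}$ is a cross-price elasticity of demand. The assumption therefore limits complementarity and places no limit on substitution.

\subsection{The Guarantee of Universal Distribution}

When $2\chi<1+\kappa$, define
\[
A=\frac{\chi}{(1+\kappa)(1+\kappa-2\chi)},\qquad \bar V=t(1+A).
\]
Otherwise put $\bar V=\infty$. The constant $A$ measures how far complementarities can amplify an uneven demand shock.

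\begin{lem}\label{le1}
Under Assumption \ref{as1}, $y(\W)$ exists and is unique for every $\W\in[0,1]^G$. Suppose also that Assumption \ref{as2} holds with $2\chi<1+\kappa$. If $l\le R_j(y,\W)\le h$ for all $j$, then for all $j$
\[
\frac{l}{1+\kappa}-A(h-l)\le y_j(\W)-y_j\le\frac{h}{1+\kappa}+A(h-l).
\]
\end{lem}

\begin{thm}\label{th1}
Under Assumptions \ref{as1} and \ref{as2}, $V(\one)=\kappa t/(1+\kappa)$, and $V(\W)\le\bar V$ for all $\W\in[0,1]^G$. Hence $V(\one)\ge\rho(\kappa,\chi)V^*$.
\end{thm}

Universal distribution raises all prices in the same proportion and leaves consumers with the usual pass-through share of the discount. Under gross substitutes, the most that targeting can do is to deliver the full discount with no price increase. With complements, it can also push some prices below their initial levels.

\subsection{Illustrative Examples}

\begin{example}\label{ex1}
A CES utility with elasticity of substitution $\sigma$ has $\partial_is_j=(\sigma-1)s_is_j$ for $i\ne j$. It satisfies Assumption \ref{as2} with $\chi=\max\{1-\sigma,0\}$. The assumption is preserved when several indices are combined with Cobb-Douglas weights. Thus, for $\kappa>1$, universal distribution attains at least $\rho(\kappa,1)=1-1/\kappa$ of the optimal gain in every economy with such preferences.
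\end{example}

\begin{example}\label{ex2}
Let $m=1$, $\omega=(1-\epsilon,\epsilon)$ and $b=(\epsilon,1-\epsilon)$. Then
\[
V(1,0)=(1-\epsilon)t-\frac{\log(1+\epsilon(e^t-1))}{1+\kappa}\longrightarrow t\qquad\text{as }\epsilon\to0.
\]
\end{example}

Example \ref{ex2} shows that Theorem \ref{th1} is tight for $\chi=0$. In this example, though, a means test collects the whole gain from targeting. One might expect a suitable algorithm to collect at least part of that gain in every economy. The next two theorems show otherwise.

\subsection{Limits of Computation and Experimentation}

The parameters $\tau,\kappa,\chi$ are fixed, while the numbers of groups and varieties may grow. For $\epsilon>0$, say that $\W$ is \emph{$\epsilon$-unproductive} if
\[
V(\W)\le V(\one)\sum_g\omega_gW_g+\epsilon.
\]
Up to $\epsilon$, such an allocation earns no more per unit of coverage than universal distribution. In particular, $V(\W)\le V(\one)+\epsilon$.

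\begin{thm}\label{th2}
Fix $\tau\in(0,1)$, $\kappa>0$, $\chi\ge0$, $\epsilon>0$, and $B$ with $V(\one)+\epsilon<B<\bar V$. Given an economy with nested CES preferences that satisfies Assumptions \ref{as1} and \ref{as2}, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(a)] $V^*\ge B$;
\item[(b)] every $\W\in[0,1]^G$ is $\epsilon$-unproductive.
\end{enumerate}
Unless $\mathrm P=\mathrm{NP}$, the largest constant share of $V^*$ that a polynomial-time algorithm can guarantee is exactly $\rho(\kappa,\chi)$.
\end{thm}

The gap between the two cases is as wide as it can be, since $V(\one)\le V^*\le\bar V$ in every economy. A positive share can be guaranteed if and only if $2\chi<1+\kappa$.

The intuition is that substitution makes prices behave like minima and maxima. A household with close substitutes is hurt only if all of their prices rise. A small market becomes expensive if any large buyer is pushed into it. To protect a small market, the planner must therefore leave each large buyer some cheap alternative, which is a covering problem. The proof stacks many such problems, with each income class setting the price faced by the next poorer class.

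Now suppose that computation is free but preferences are unknown. A \emph{pilot} implements an allocation $\W\in[0,1]^G$ in the whole economy. It reveals, without noise, the equilibrium prices, every group's consumption and utility, and every group's price elasticities at those prices. A \emph{procedure} chooses pilots sequentially, possibly at random, and then selects $\hat{\W}\in[0,1]^G$.

\begin{thm}\label{th3}
Fix $\tau,\kappa,\chi,\epsilon,B$ as in Theorem \ref{th2}. There is $c>0$ such that, for every large $G$, some finite family of $G$-group economies satisfying Assumptions \ref{as1} and \ref{as2} has the following properties.
\begin{enumerate}
\item[(a)] The economies differ only in their indices, and each has $V^*\ge B$.
\item[(b)] For every procedure that uses at most $e^{cG}$ pilots, there is an economy in the family in which $\hat{\W}$ is $\epsilon$-unproductive with probability at least $1-e^{-cG}$.
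\end{enumerate}
\end{thm}

Suppose that $2\chi<1+\kappa$ and that $e^{o(G)}$ pilots are available. By Theorems \ref{th1} and \ref{th3}, the minimax value of the regret $V^*-\mathbb E V(\hat{\W})$ converges to $t/(1+\kappa)+tA$. Universal distribution achieves this value without any pilot. There is no conflict with the plug-in bound of \citet{Park}, which starts from an accurate estimator of all primitives.

\begin{rem}
Suppose that coupons cost $c_0\sum_g\omega_gW_g$. Net of this cost, an $\epsilon$-unproductive allocation yields at most $\max\{V(\one)-c_0,0\}+\epsilon$. The two theorems then say that the planner cannot be sure of improving on the better of treating everyone and treating no one.
\end{rem}

\subsection{Income Inequality}

The economies behind Theorems \ref{th2} and \ref{th3} have very unequal incomes. We now bound inequality and focus on gross substitutes. Let $\mathcal C(K)$, for $K\geq 1$, be the class of economies that satisfy Assumptions \ref{as1} and \ref{as2} with $\chi=0$ and
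\[
\max_g (M_g/\lambda_g)\le K\min_g(M_g/\lambda_g).
\]
When weights are proportional to population, $K$ bounds the ratio of the highest to the lowest income per head. Define
\begin{align*}
\Delta(K)&=\frac1{1+\kappa}\ \sup_{0<u\le v<t}\frac{K(1-e^{v-t})\,u-(e^u-1)\big((1+\kappa)t-v\big)}{K(1-e^{v-t})+e^u-1},\\
K^*&=\inf_{0<v<t}\frac{(1+\kappa)t-v}{1-e^{v-t}}.
\end{align*}

\begin{thm}\label{th4}
The supremum of $V^*-V(\one)$ over $\mathcal C(K)$ equals $\Delta(K)$, and it is approached with two groups and two varieties. Universal distribution is optimal throughout $\mathcal C(K)$ if and only if $K\le K^*$. If
\begin{equation}\label{moderate}
(1+\kappa)t\ge\tau/(1-\tau),
\end{equation}
then one variety suffices, and
\[
\Delta(K)=\max_{0\le x\le1}\left\{-\frac{\log(1-\tau x)}{1+\kappa}-\frac{tx}{x+K(1-x)}\right\},
\qquad K^*=\frac{(1+\kappa)t}{\tau}.
\]
\end{thm}

In the last formula, $x$ is the spending share of an excluded rich group. The first term is the price reduction that its exclusion brings, and the second is the value of the coupons withheld. Condition \eqref{moderate} holds for small $\tau$, and $K^*\to1+\kappa$ as $\tau\to0$. Thus additional markets do not raise the most that targeting can achieve. They do make the gain hard to locate, at every level of inequality at which a gain is possible.

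\begin{thm}\label{th5}
Fix $\tau$, $\kappa$ and $K>K^*$. There is $c>0$ such that, given an economy in $\mathcal C(K)$ with nested CES preferences, it is NP-hard to distinguish the case in which $\one$ is the unique optimum in $\{0,1\}^G$ from the case $V^*\ge V(\one)+c$.
\end{thm}

\section{Numerical Illustration}\label{s3}

\citet{Park} considers a 10 percent coupon for eggs in the Philippines, with a baseline supply elasticity of $1.11$ and alternatives of $0.1$ and $7$. Table \ref{tab1} evaluates our formulas at these values, all of which satisfy \eqref{moderate}. No household data are needed.

\begin{table}[htbp]
\centering
\caption{Guarantees for Universal Distribution when $\tau=0.1$}\label{tab1}
\begin{tabular}{lccc}
\hline
Supply elasticity $\kappa$&0.1&1.11&7\\
\hline
Share of $V^*$, $\chi=0$&0.091&0.526&0.875\\
Share of $V^*$, $\chi=0.5$&0.016&0.434&0.867\\
Share of $V^*$, $\chi=1$&0&0.099&0.857\\
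Share of $V^*$, $\chi=0$ and $K=10$&0.171&0.781&0.999\\
Inequality threshold $K^*$&1.16&2.22&8.43\\
\hline
\end{tabular}
\end{table}

Consider gross substitutes at the baseline elasticity. Universal distribution is optimal if incomes differ by a factor of at most 2.22. It secures 78 percent of the optimal gain if they differ by a factor of at most ten. With unrestricted incomes it secures 52.6 percent, and no tractable rule guarantees more.

\section{Conclusion}\label{s4}

When a subsidy covers many connected markets, universal distribution has the best guarantee available to a planner with limited computation or limited experimentation. The guarantee depends only on the supply elasticity and the strength of complementarities. These are worst-case results, and targeting can work well in a particular market. Any method that promises a larger share must rely on further structure, such as few varieties, limited substitution or bounded inequality. The best polynomial-time guarantee for a given finite $K>K^*$ remains open.

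\appendix
\section{Proofs of Results}

Every index is nondecreasing and satisfies $f(y+a\one)=f(y)+a$. It is therefore 1-Lipschitz in the sup norm, its shares sum to one, and the rows of its Hessian sum to zero. Convex combinations and compositions of indices are indices.

\subsection{Proof of Lemma \ref{le1}}

Extend each $P_g(p)=e^{f_g(\log p)}$ continuously to $\R^m_+$, and let
\begin{equation}\label{potential}
\Phi(p)=\sum_j\frac{\delta_jp_j^{1+\kappa}}{1+\kappa}-\sum_gb_ge^{tW_g}\log P_g(p).
\end{equation}
This function is strictly convex, lower semicontinuous and coercive, so it has a unique minimizer. Suppose that some coordinates of the minimizer vanish, and raise them all at unit speed. The first sum has right derivative zero. Along this ray every $P_g$ is concave and nondecreasing, and at least one is strictly increasing. Hence $\Phi$ decreases, a contradiction. In the interior, $\partial_j\Phi=0$ is equivalent to $R_j=0$. This proves existence and uniqueness.

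Let $d=y(\W)-y$, with largest coordinate $d^+$ and smallest coordinate $d^-$. If $d_j=d^+$, then along $y+rd$ Assumption \ref{as2} gives
\[
\frac{d}{dr}s_{gj}=\sum_{i\ne j}\partial_is_{gj}\,(d_i-d^+)\le\chi(d^+-d^-)s_{gj}.
\]
So $s_{gj}(y+d)\le e^{\chi(d^+-d^-)}s_{gj}(y)$ for every $g$. Since $R_j(y+d,\W)=0$, we obtain
\[
(1+\kappa)d^+\le h+\chi(d^+-d^-).
\]
The same argument at the smallest coordinate gives $(1+\kappa)d^-\ge l-\chi(d^+-d^-)$. Subtracting yields $d^+-d^-\le(h-l)/(1+\kappa-2\chi)$. Substituting this into the two inequalities proves the claim. \qed

\subsection{Proof of Theorem \ref{th1}}

Shares are unchanged when all log prices move equally. Hence $y(\one)=y(\zero)+\frac{t}{1+\kappa}\one$ and $V(\one)=\kappa t/(1+\kappa)$. If $\bar V=\infty$, nothing remains to be shown. Otherwise, $0\le R_j(y(\zero),\W)\le t$, so Lemma \ref{le1} gives $y(\W)\ge y(\zero)-tA\one$. Thus $V(\W)\le t+tA$. Finally, $V(\one)/\bar V$ equals \eqref{rho}. \qed

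\subsection{A Layered Economy}

Theorems \ref{th2} and \ref{th3} use the same construction. Assumption \ref{as2} becomes weaker as $\chi$ grows, and $\bar V$ increases continuously to infinity as $\chi\uparrow(1+\kappa)/2$. In proving them we may therefore assume that $\chi$ is rational and $2\chi<1+\kappa$. In this subsection and the next two, constants in $O(\cdot)$ depend only on $\tau,\kappa,\chi$.

A \emph{basket} consists of an owner group, an outlay and an index. We let $b_g$ be the total outlay of the baskets owned by $g$, and $f_g$ the outlay-weighted mean of their indices. Spending on each variety is then additive over baskets, and Assumption \ref{as2} is preserved when baskets are combined. Any positive $b_g$ and $\omega_g$ can be generated by taking $\gamma_g=1/2$. For $\theta>0$ and a small $\zeta>0$, we use the indices
\[
\CES_\theta(y_1,\dots,y_n)=-\frac1\theta\log\Big(\frac1n\sum_ie^{-\theta y_i}\Big),\qquad
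[x,x']_\theta=-\frac1\theta\log\big((1-\zeta)e^{-\theta x}+\zeta e^{-\theta x'}\big).
\]
The share of the second argument in $[x,x']_\theta$ is
\begin{equation}\label{share}
\frac{\zeta e^{\theta(x-x')}}{1-\zeta+\zeta e^{\theta(x-x')}}.
\end{equation}

\paragraph{Ingredients.} Take integers $\theta\ge k\ge2$ and a $q$-uniform hypergraph $(\mathcal V,\mathcal E)$, with $q\geq2$. Take positive vertex weights $\mu_v$ that sum to one and satisfy
\begin{equation}\label{degree}
\frac{\deg(v)}{q|\mathcal E|}\le2k^2\mu_v.
\end{equation}
Take two indices $F^0,F$ that vanish at the origin. Their $q(q-1)$ arguments correspond to the ordered pairs of distinct vertices in an edge. We require:
\begin{enumerate}
\item[(H1)] On the cube $\|y\|_\infty\le\bar V$, the first partial derivatives of $F^0$ and $F$ are at most $e^{(2\bar V+1)\theta}/(q(q-1))$.
\item[(H2)] The function $(y,x)\mapsto F^0(y)+\zeta[F(y),x]_\theta$ has nonnegative mixed second derivatives everywhere.
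\end{enumerate}
Put $N=k$ if $\chi>0$ and $N=0$ if $\chi=0$. Put $\nu=1/(q(q-1)|\mathcal E|)$ and $z_\ell=\zeta^{(2N+5)(\ell-1)}$.

\paragraph{Groups and varieties.} For each layer $\ell=1,\dots,k$ and each $v\in\mathcal V$ there is a group $(\ell,v)$ with welfare weight $\mu_v/k$. Each layer has a \emph{hub} variety $h_\ell$. For $\ell<k$, each edge $S$, and each ordered pair $v\ne v'$ in $S$, there is a chain of varieties $(\ell,S,v,v',n)$ with stages $n=0,\dots,N$. When $\ell$ and $S$ are understood, we write their log prices as $y^n_{vv'}$. The varieties at stage $N$ are called \emph{terminal}, and $y_{\ell S}$ is the vector of their log prices.

\paragraph{Baskets.} There are three kinds.
\begin{enumerate}
\item \emph{Main baskets.} Group $(\ell,v)$ has outlay $z_\ell\mu_v$ with index $y_{h_\ell}$.
\item \emph{Chain baskets.} For each chain $(\ell,S,v,v')$, group $(\ell,v)$ has outlay $z_\ell\nu\zeta$ with index $y^0_{vv'}$. For $n=1,\dots,N$, it also has outlay $z_\ell\nu\zeta^{2n}$ with index
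\[
\big[\,y^{n-1}_{vv'},\ \tfrac12(y^{n-1}_{v'v}+y^n_{vv'})\,\big]_{2\chi}.
\]
\item \emph{Edge baskets.} For each $\ell<k$ and $S$, there is outlay $z_\ell\zeta^{2N+2}/|\mathcal E|$ with index $F^0(y_{\ell S})$, and outlay $z_\ell\zeta^{2N+3}/|\mathcal E|$ with index $[F(y_{\ell S}),y_{h_{\ell+1}}]_\theta$. Both are divided among all groups of layer $\ell$ in the proportions $\mu_v$.
\end{enumerate}
Let $\delta_j$ be total spending on $j$ at $y=0$ and $\W=\zero$, so that $y(\zero)=0$.

Assumption \ref{as1} clearly holds. Consider a chain basket with $n\ge1$, and let $s$ be the share of its second argument. Its only negative cross-price elasticities are between the two varieties in that argument, and they equal $-\chi(1-s)$. By (H2), the two edge baskets together have none. So Assumption \ref{as2} holds as well.

For $w\in[0,1]^{\mathcal V}$, define $\bar w=\sum_v\mu_vw_v$ and
\[
a_{vv'}(w)=\frac{tw_v}{1+\kappa}+tA(w_v-w_{v'}),\qquad
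H(w)=\frac1\theta\log\Big(\frac1{|\mathcal E|}\sum_{S}e^{\theta F(a_S(w))}\Big),
\]
where $a_S$ collects the $a_{vv'}$ with $v\ne v'$ in $S$. Let $W_\ell$ be the restriction of $\W$ to layer $\ell$.

\begin{lem}\label{le2}
There is an integer $C\ge4$, depending only on $\tau,\kappa,\chi$, with the following property. Let $\zeta=2^{-C\theta}$, and suppose that \eqref{degree}, (H1) and (H2) hold. Then for all $\W\in[0,1]^G$ we have $\|y_{\ell S}(\W)-a_S(W_\ell)\|_\infty=O(1/k)$ and
\begin{equation}\label{layer}
V(\W)=\frac1k\sum_{\ell=1}^k\big(t\bar W_\ell-H(W_\ell)\big)+O(1/k).
\end{equation}
\end{lem}

\begin{proof}
We exhibit prices $\hat y$ that almost clear all markets. Let
\[
A_n=A\Big(1-\Big(\frac{3\chi}{1+\kappa+\chi}\Big)^n\Big),\qquad
\hat y^n_{vv'}=\frac{tW_{\ell v}}{1+\kappa}+tA_n(W_{\ell v}-W_{\ell v'}).
\]
Then $A_0=0$, $A-A_N=O(1/k)$, and $(1+\kappa+\chi)A_n=\chi/(1+\kappa)+3\chi A_{n-1}$. The last identity gives
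\begin{equation}\label{chain}
(1+\kappa)\hat y^n_{vv'}=tW_{\ell v}+2\chi\hat y^{n-1}_{vv'}-\chi\hat y^{n-1}_{v'v}-\chi\hat y^n_{vv'}\qquad(n\ge1).
\end{equation}
With $L_\ell=\log\sum_v\mu_ve^{tW_{\ell v}}\in[0,t]$, define the hub prices by $(1+\kappa)\hat y_{h_1}=L_1$ and
\begin{equation}\label{hub}
(1+\kappa+\theta)\hat y_{h_{\ell+1}}=L_\ell+\log\Big(\frac1{|\mathcal E|}\sum_Se^{\theta F(\hat y_{\ell S})}\Big).
\end{equation}
All coordinates of $\hat y$ lie in $[-\bar V,\bar V]$, and $\hat y=0$ when $\W=\zero$.

Call a quantity \emph{negligible} if it is at most $\zeta e^{O(\theta)}$ in absolute value. We claim that spending on each variety $j$ at $(\hat y,\W)$ equals $D_je^{(1+\kappa)\hat y_j}$ up to a negligible relative error, where $D_j$ does not depend on $\W$.
\begin{itemize}
\item For $h_1$ this is exact, with $D_j=1$.
\item For a chain variety at stage $n$, take $D_j=z_\ell\nu\zeta$ if $n=0$ and $D_j=z_\ell\nu\zeta^{2n+1}/2$ otherwise. The stage-$n$ basket of its chain spends the claimed amount, by \eqref{share} and \eqref{chain}. If $n<N$, the only other buyers are two baskets with outlay $z_\ell\nu\zeta^{2n+2}$ each. If $n=N$, the only other buyers are the edge baskets of $S$. By (H1), they spend at most $z_\ell\nu\zeta^{2N+2}e^{O(\theta)}$ on it.
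\item For $h_{\ell+1}$, take $D_j=z_\ell\zeta^{2N+4}$. The edge baskets of layer $\ell$ spend the claimed amount, by \eqref{share} and \eqref{hub}. The only other buyers are main baskets, with total outlay $z_{\ell+1}=\zeta D_j$.
\end{itemize}
Applying the claim at $\W=\zero$ shows that $\delta_j/D_j-1$ is negligible. Hence every $R_j(\hat y,\W)$ is negligible, and by Lemma \ref{le1} so is $\|y(\W)-\hat y\|_\infty$.

By \eqref{degree}, the chain and edge outlays of group $(\ell,v)$ total at most $(4k^2+2)\zeta z_\ell\mu_v$, a negligible fraction of its main outlay. Therefore $f_{(\ell,v)}(y(\W))-\hat y_{h_\ell}$ is negligible. For large $C$, all these errors are at most $1/k$. Finally, \eqref{hub} and $\theta\ge k$ give $\hat y_{h_{\ell+1}}=H(W_\ell)+O(1/k)$. Averaging over groups yields \eqref{layer}, since the end terms $\hat y_{h_1}/k$ and $H(W_k)/k$ are $O(1/k)$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

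We use the following consequence of the main theorem of \citet{GL}. For every $k\ge2$ and $\eta>0$, given a $2k$-uniform hypergraph, it is NP-hard to distinguish between two cases:
\begin{enumerate}
\item[(Yes)] The vertices can be colored with $k$ colors so that every edge contains every color.
\item[(No)] Every set containing at least a fraction $\eta$ of the vertices contains an edge.
\end{enumerate}

Fix a large $k$, and let $q=2k$ and $\eta=1/(2k^2)$. Build the layered economy with
\[
\mu_v=\frac{1-\eta}{|\mathcal V|}+\eta\frac{\deg(v)}{q|\mathcal E|},\qquad
\theta=k\big\lceil\log_2(q^2|\mathcal E|)\big\rceil,\qquad F^0=F=\CES_\theta.
\]
Conditions \eqref{degree} and (H1) are immediate. Condition (H2) holds because both edge baskets are CES with elasticity $1+\theta$. The economy has rational parameters and can be written down in polynomial time. By the choice of $\theta$,
\begin{equation}\label{maxmin}
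H(w)=\max_{S\in\mathcal E}\ \min_{v\ne v'\in S}a_{vv'}(w)+O(1/k).
\end{equation}

In the Yes case, some color class $X$ has $\mu(X)\le1/k$. In every layer, treat exactly the groups outside $X$. Each edge contains an untreated $v$ and a treated $v'$, for which $a_{vv'}=-tA$. By \eqref{layer} and \eqref{maxmin}, $V^*\ge\bar V-O(1/k)$.

In the No case, every set of $\mu$-weight at least $2\eta=1/k^2$ contains an edge. Fix $w\in[0,1]^{\mathcal V}$. Partition $[0,1]$ into $k$ intervals of equal length, and sort the vertices by the interval containing $w_v$. Some class has weight at least $1/k^2$. Choose the highest such class, and let $u$ be the left endpoint of its interval. The higher classes have total weight at most $1/k$, so $\bar w\le u+2/k$. The chosen class contains an edge, on which every $a_{vv'}$ is at least $tu/(1+\kappa)-tA/k$. Hence $H(w)\ge t\bar w/(1+\kappa)-O(1/k)$. By \eqref{layer},
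\begin{equation}\label{unprod}
V(\W)\le\frac{\kappa t}{1+\kappa}\sum_g\omega_gW_g+O(1/k)\qquad\text{for all }\W\in[0,1]^G.
\end{equation}
Taking $k$ large proves the first assertion.

Suppose that a polynomial-time algorithm guarantees a share $\rho'>\rho(\kappa,\chi)$, where $\rho'\le1$. Choose $B<\bar V$ and $\epsilon>0$ with $\rho'B>V(\one)+3\epsilon$, and run the algorithm on the economy above. For large $k$, equations \eqref{layer} and \eqref{maxmin} evaluate its output to within $\epsilon$ in polynomial time. This separates the two cases, so $\mathrm P=\mathrm{NP}$. The share $\rho(\kappa,\chi)$ is attained by Theorem \ref{th1}. \qed

\subsection{Proof of Theorem \ref{th3}}

Fix a large $k$, and let $\theta=k$. Let $q$ be a multiple of $k$. Take $q$ vertices with equal weights and the single edge $\mathcal V$, so that $G=kq$ and $H(w)=F(a(w))$. Other values of $G$ are reached by adding fewer than $k^2$ groups that buy a separate variety and have total weight $1/k$. This changes welfare by $O(1/k)$ and reveals nothing.

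\paragraph{The family.} Let $F^0$ be $\CES_{1/k}$ of all terminal prices in a layer. The \emph{null economy} has $F=F^0$. For $X\subset\mathcal V$ with $|X|=q/k$, let $F^X$ be $\CES_{1/k}$ of the terminal prices $y^N_{vv'}$ with $v\in X$. \emph{Economy $X$} has
\[
F=F^0-\psi(F^0-F^X).
\]
Here $\psi$ is a convex $C^2$ function with $\psi=0$ on $(-\infty,C_0/k]$, $\psi'=1$ on $[2C_0/k,\infty)$, and $\psi''\le k$. The constant $C_0\ge2$ is chosen below. Our family consists of the economies $X$.

The map $(x,x')\mapsto x-\psi(x-x')$ is concave and nondecreasing. So $F$ is concave and nondecreasing, and $F(y+a\one)=F(y)+a$. It is the infimum of its tangent planes, each of which is a Cobb-Douglas index. Hence $F$ is an index.

To check (H1) and (H2), write $\pi_i=\partial_iF^0$ and $\pi^X_i=\partial_iF^X$. For $i\ne j$ we have $\partial_{ij}F^0=\pi_i\pi_j/k$ and $\partial_{ij}F^X\ge0$. Wherever $\psi'$ or $\psi''$ is nonzero, $F^0\ge F^X$. There the mean of $e^{-y_i/k}$ over the arguments of $F^X$ is at least the overall mean, so $\pi_i^X\le k\pi_i$. It follows that, everywhere,
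\[
0\le\partial_iF\le k\pi_i,\qquad
\partial_{ij}F\ge-\psi''\cdot(\pi_i-\pi_i^X)(\pi_j-\pi^X_j)\ge-k^3\pi_i\pi_j.
\]
On the cube, $\pi_i\le e^{2\bar V/k}/(q(q-1))$, which gives (H1). Let $s$ be the share of $x$ in $[F,x]_k$. Then
\[
\partial_{ij}[F,x]_k=(1-s)\partial_{ij}F-ks(1-s)\partial_iF\partial_jF\ge-2k^3\pi_i\pi_j,
\]
and $\partial_i\partial_x[F,x]_k=ks(1-s)\partial_iF\ge0$. Since $\zeta\le2^{-4k}\le1/(2k^4)$, (H2) follows. The same estimates cover the null economy.

\paragraph{Welfare.} By Hoeffding's lemma, $\CES_{1/k}$ is within $O(1/k)$ of the arithmetic mean on the cube. Let $\bar w_X$ be the mean of $w$ on $X$. Then
\begin{equation}\label{means}
\begin{split}
F^0(a(w))&=\frac{t\bar w}{1+\kappa}+O(1/k),\\
F^X(a(w))&=\frac{t\bar w_X}{1+\kappa}+\frac{tAq}{q-1}(\bar w_X-\bar w)+O(1/k).
\end{split}
\end{equation}
By Lemma \ref{le2}, the null economy satisfies \eqref{unprod}. In economy $X$ we have $F\le F^X+2C_0/k$. Treating exactly the groups outside $X$ in every layer therefore gives $V^*\ge\bar V-O(C_0/k)$.

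\paragraph{What pilots reveal.} Say that $\W$ \emph{misses} $X$ if $|\bar w_X-\bar w|\le1/k$ for $w=W_\ell$ and every $\ell$. In that case, Lemma \ref{le2} and \eqref{means} show that $F^0-F^X=O(1/k)$ in every layer at the equilibrium of the null economy. The implied constant does not involve $\psi$, and we take $C_0$ strictly larger than it. The indices of economy $X$ and of the null economy then agree in a neighborhood of these prices. They also agree near $y=0$, so the two economies have the same $\delta_j$. Thus, if $\W$ misses $X$, the two economies have the same equilibrium, the same welfare and the same pilot observations at $\W$.

Fix the random seed of a procedure with at most $T$ pilots, and run it in the null economy. This produces at most $T+1$ allocations, including $\hat{\W}$, none of which depends on $X$. If all of them miss $X$, then by induction the procedure behaves identically in economy $X$, and its output satisfies \eqref{unprod} there. Draw $X$ uniformly. By the inequality of \citet{Hoeffding} for sampling without replacement, the probability that some allocation does not miss $X$ is at most
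\[
2k(T+1)\exp(-2q/k^3).
\]
For $c=1/(2k^4)$, $T\le e^{cG}$ and large $G$, this is at most $e^{-cG}$. Averaging over the seed, the same bound holds for some fixed $X$. Taking $k$ large completes the proof. \qed

\subsection{Proof of Theorem \ref{th4}}

Put $D=(1+\kappa)\Delta(K)$. Letting $u\to0$ shows that $D\ge0$. By definition, $D$ is the least number for which
\begin{equation}\label{dual}
\frac{K(u-D)}{e^u-1}\le\frac{(1+\kappa)t+D-v}{1-e^{v-t}}\qquad\text{whenever }0<u\le v<t.
\end{equation}

\paragraph{Upper bound.} Rescale all $b_g$ and $\delta_j$ by a common factor so that $b_g\le\omega_g\le Kb_g$. Fix $\W\in\{0,1\}^G$, and let $\xi=(1+\kappa)(y(\one)-y(\W))$. Lemma \ref{le1} gives $\xi\in[0,t]^m$. Write $s_{gj}$ and $s'_{gj}$ for the shares at $y(\one)$ and $y(\W)$.

Let $\eta:[0,t]\to\R$ be nondecreasing. Along the path $y^r=y(\one)-r\xi/(1+\kappa)$, gross substitutability gives
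\begin{equation}\label{shift}
\frac d{dr}\sum_js_{gj}(y^r)\eta(\xi_j)=\frac1{1+\kappa}\sum_{i<j}\partial_{ij}f_g(y^r)\,(\xi_i-\xi_j)\big(\eta(\xi_i)-\eta(\xi_j)\big)\ge0.
\end{equation}
Taking $\eta$ to be the identity, we get
\begin{equation}\label{fall}
(1+\kappa)\big[f_g(y(\one))-f_g(y(\W))\big]=\int_0^1\sum_js_{gj}(y^r)\xi_j\,dr\le\sum_js'_{gj}\xi_j.
\end{equation}
Market clearing at the two allocations gives $\sum_gb_gs_{gj}=\sum_gb_gs'_{gj}e^{\xi_j-t(1-W_g)}$. Together with \eqref{shift}, this yields
\begin{equation}\label{balance}
\sum_{g,j}s'_{gj}\,b_g\eta(\xi_j)\big(e^{\xi_j-t(1-W_g)}-1\big)=\sum_{g,j}b_g(s_{gj}-s'_{gj})\eta(\xi_j)\le0.
\end{equation}

Now choose $\eta(0)=0$ and
\[
\eta(v)=\sup_{0<u\le v}\frac{K\max\{u-D,0\}}{e^u-1}\in[0,K].
\]
We claim that, for every $g$ and $v\in[0,t]$,
\begin{equation}\label{point}
\omega_g\big[v-(1+\kappa)t(1-W_g)-D\big]\le b_g\eta(v)\big(e^{v-t(1-W_g)}-1\big).
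\end{equation}
For $W_g=1$, this follows from $\omega_g\le Kb_g$ and the definition of $\eta$. For $W_g=0$, the bracket is negative. The claim then follows from $\omega_g\ge b_g$ and \eqref{dual} when $0<v<t$, and the right side is zero when $v\in\{0,t\}$. Set $v=\xi_j$ in \eqref{point}, multiply by $s'_{gj}$, and sum over $g$ and $j$. By \eqref{fall} and \eqref{balance}, we obtain $(1+\kappa)(V(\W)-V(\one))\le D$.

\paragraph{Attainment.} Here and in the next proof, we divide all spending by $e^t$. This shifts log prices by a constant and leaves welfare differences unchanged. A treated basket then spends its outlay, and an untreated basket spends $e^{-t}$ times its outlay.

We may also use perfect substitutes, $\min\{y_1,y_2\}$. Market-clearing prices still minimize the strictly convex, coercive function \eqref{potential}. Replacing the minimum by $\CES_\theta$ changes that function uniformly by $O(1/\theta)$. So prices and welfare under $\CES_\theta$ converge to the values computed below.

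Fix $0<u\le v<t$. A rich group has outlay $b_1=e^u-1$ and regards two varieties as perfect substitutes. A poor group has outlay $b_2=1-e^{v-t}$ and buys only variety 2. The weights are proportional to $b_1$ and $Kb_2$. Let $\delta_1=b_1e^{v-t}$ and $\delta_2=b_2e^u$. Then $\delta_1\le b_1$ and $\delta_1+\delta_2=b_1+b_2$, so both log prices are zero under universal distribution. When the rich group is excluded, markets clear at $(1+\kappa)y=(-v,-u)$, with the rich buying only variety 1. The welfare gain is the expression whose supremum defines $\Delta(K)$. If $u=v$, the two varieties have the same price under both allocations and can be merged.

\paragraph{The threshold.} Since $u/(e^u-1)$ increases to one as $u\downarrow0$, \eqref{dual} holds with $D=0$ if and only if $K\le K^*$. For $D\ge0$, the derivative in $v$ of the right side of \eqref{dual} has the sign of
\[
\kappa t+D-\big(e^{t-v}-1-(t-v)\big).
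\]
This is nonnegative under \eqref{moderate}, which reads $\kappa t\ge e^t-1-t$. In that case $K^*=(1+\kappa)t/\tau$, and it suffices to impose \eqref{dual} for $u=v$. The substitution $e^{-u}=1-\tau x$ gives the stated formula for $\Delta(K)$. \qed

\subsection{Proof of Theorem \ref{th5}}

We may assume that $K$ is rational. Note that $K>K^*>1$. We work with unnormalized weights: a basket has weight equal to its outlay if its owner is \emph{rich}, and $K$ times its outlay if its owner is \emph{poor}. A group's weight is the sum over its baskets. The resulting economy lies in $\mathcal C(K)$, and welfare is additive over baskets.

There will be one rich helper group, one poor helper group, and a number of rich \emph{candidate} groups. For now, both helpers are treated. Let $x_i=1$ if candidate $i$ is excluded, and $x_i=0$ otherwise. A \emph{component} is a collection of baskets with its own varieties. Its \emph{payoff} is its contribution to $V(\W)-V(\one)$. We use four components.
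\begin{enumerate}
\item Candidate 1 is the only buyer of a variety, with outlay one. The payoff is $-\frac{\kappa t}{1+\kappa}x_1$.
\item Candidate 1 and the poor helper form the two-group economy of the previous proof. Since $\Delta(K)>0$, the payoff can be made a positive multiple of $x_1$.
\item Candidates 1 and 2 each have outlay one on a common variety. The coefficient of $x_1x_2$ in the payoff is $\frac2{1+\kappa}\log\frac{(2-\tau)^2}{4(1-\tau)}>0$.
\item Choose $d$ with $\max\{1-\tau,1/K\}<d<1$, and take two varieties with $\delta_1=\delta_2=1$. Candidate $i$ has outlay $(1-d)/\tau$ on variety $i$, and the rich helper brings the outlay on each variety up to one. The poor helper has a further outlay $\epsilon<1-d$ and regards the varieties as perfect substitutes.
\end{enumerate}
In the fourth component, spending on the two varieties is $(1+\epsilon/2,1+\epsilon/2)$ if nobody is excluded. It is $(d+\epsilon,1)$ if only candidate 1 is excluded, and $(d+\epsilon/2,d+\epsilon/2)$ if both are. The coefficient of $x_1x_2$, multiplied by $1+\kappa$, is therefore
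\[
2(1+K\epsilon)\log(d+\epsilon)-(2+K\epsilon)\log\big[(1+\epsilon/2)(d+\epsilon/2)\big].
\]
This vanishes at $\epsilon=0$, where its derivative is $K\log d+(1-d)/d<(1-d)(1/d-K)<0$. Fix a small $\epsilon$ for which the coefficient is negative.

Scaling the outlays and supplies of a component scales its payoff. The first two components produce any linear function. Hence unions of components realize each of $-x_1$, $x_1x_2$ and $-x_1x_2$. All payoffs vanish when nobody is excluded. By continuity, for any $\eta>0$ there are fixed unions with CES indices and rational parameters that realize these three functions with error at most $\eta$ per excluded candidate.

By \citet{PY} and \citet{ALMSS}, there are an integer $d_0$ and rational constants $0<\epsilon_0<a<1$ for which the following is NP-hard. Given an $n$-vertex graph of maximum degree at most $d_0$, distinguish independence number at least $(a+\epsilon_0)n$ from independence number at most $(a-\epsilon_0)n$. Create one candidate per vertex. Include $-ax_i$ for each vertex, $-x_ix_j$ for each edge, and $\frac2nx_ix_j$ for each unordered pair of vertices. Take $\eta=\epsilon_0/(2d_0+6)$. If a set $X$ spans $E(X)$ edges, the payoff from excluding it is within $\epsilon_0|X|/2$ of
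\[
\frac{|X|(|X|-1)}n-E(X)-a|X|.
\]

If the independence number is large, a maximum independent set has payoff at least $a\epsilon_0n/4$ for large $n$. If it is small, then $|X|\le(a-\epsilon_0)n+E(X)$ for every $X$. Multiplying by $|X|/n\le1$ gives $|X|^2/n\le(a-\epsilon_0)|X|+E(X)$. So the payoff is at most $-\epsilon_0|X|/2$.

It remains to ensure that the helpers are treated. Let $\Lambda=O(n)$ be the total weight of all components. Give each helper one more basket, of rational weight between $2\Lambda/\kappa$ and $3\Lambda/\kappa$, on a variety that nobody else buys. Excluding a helper loses at least $2\Lambda t/(1+\kappa)$ on that basket. By Lemma \ref{le1}, the components gain at most $\Lambda t/(1+\kappa)$ relative to universal distribution. So every allocation that excludes a helper is strictly worse than $\one$. The total weight is still $O(n)$, and normalizing it to one turns the payoff $a\epsilon_0n/4$ into at least a constant $c>0$. \qed

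\end{document}
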